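# The Median Residual Criterion in High Dimensions: Exact Cube-Root Asymptotics for Robust Tuning and Least Median of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what is selected when linear fits are compared by their median absolute residual. This criterion is widely used to cross-validate robust penalized estimators, and its global minimizer is the least median of squares (LMS) estimator. We first show that, over any candidate set of complexity $o(n)$, the criterion can be replaced by a Brownian field with quadratic drift. We then obtain the exact error of LMS throughout the range $1\ll d\ll n$. For normal covariates and errors it is asymptotic to $c\,\sigma(d/n)^{1/3}$, where $c\approx1.36$ is given in closed form through the ground state energy of a spherical spin glass. In contrast with fixed dimension, the coefficients are asymptotically normal. We further show that, up to logarithms, median cross-validation is asymptotically optimal when the best candidate has error above $n^{-1/3}$, and stalls at $n^{-1/3}$ on ordinary regularization paths. In particular, the tangent likelihood Lasso tuned in this way loses its optimal rate when $s\ln d$ falls below about $n^{1/3}$, and we give its limit law. Finally, validating with the tangent likelihood itself restores the optimal rate.

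## 1 Introduction

Robust variable selection needs a way of comparing fitted models that outliers cannot upset. A standard choice is the median absolute residual. Its behavior, however, is understood mainly when the number of parameters is fixed. In this article we develop its high-dimensional theory.

Our starting point is the penalized maximum tangent likelihood estimator of Qin, Li, Li and Yu (2017), called the MTE-Lasso:

$$
\hat\beta(\lambda)=\arg\min_\beta\Big\{\frac1n\sum_{i=1}^nQ(y_i-x_i^T\beta)+\lambda\|\beta\|_1\Big\},\qquad Q=-\ln_t f. \tag{1.1}
$$

Here $f$ is the $N(0,\sigma_R^2)$ density, and $\ln_t u$ equals $\ln u$ for $u>t$ and $\ln t+u/t-1$ otherwise. For $s$ nonzero coefficients among $d$, those authors obtain the rate $\sqrt{s\ln(d)/n}$ at a theoretical value of $\lambda$. In computations they choose $\lambda$ by cross-validating the median absolute prediction error. This leaves open whether the estimator that is actually used has the stated rate.

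The question is a case of a general one. Given a set $\Theta$ of candidates, how accurate is

$$
\hat\beta\in\arg\min_{\beta\in\Theta}M(\beta),\qquad M(\beta)=\operatorname{med}_i|y_i-x_i^T\beta|\,? \tag{1.2}
$$

If $\Theta$ is a regularization path computed from other data, (1.2) is median validation. If $\Theta=\mathbb R^d$, it is the LMS estimator of Rousseeuw (1984), the prototype of high-breakdown regression.

For fixed $d$, LMS converges at rate $n^{-1/3}$ to a non-normal limit (Rousseeuw, 1984; Kim and Pollard, 1990; Davies, 1990), a phenomenon that goes back to Chernoff (1964). In growing dimension, Mukherjee, Banerjee and Ritov (2021) obtained rates up to logarithms for another cube-root procedure, the maximum score estimator. We know of no exact error or limit law for LMS with growing $d$.

On the tuning side, Zheng and Yang (1998) proved consistency of median cross-validation for nearest-neighbor regression. Median criteria for penalized estimators appear in Chi and Scott (2014) and Kepplinger and Wei (2024). The optimality results that we know of concern averages of squared or robust losses (Leung, 2005; Homrighausen and McDonald, 2017; Chetverikov, Liao and Chernozhukov, 2021; Maillard, 2022), and do not cover the median.

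We make three contributions.

1. We prove a Gaussian equivalence for (1.2) over arbitrary candidate sets, with no restriction on the dimension beyond complexity $o(n)$ (Theorem 1).
2. We find the exact error and the limit law of LMS for $1\ll d\ll n$, and the exact error of its best-subset version (Theorems 2 and 3).
3. We locate the threshold at which median cross-validation ceases to be optimal, derive the limit law of the MTE-Lasso below it, and give a criterion without this defect (Theorems 4–6).

Two tools are borrowed. The first is Lindeberg's method applied to a smoothed maximum (Chatterjee, 2005; Chernozhukov, Chetverikov and Kato, 2014). The second is the ground state formula for spherical spin glasses (Chen and Sen, 2017; Jagannath and Tobasco, 2017). The link between spin glasses and Gaussian fields with isotropic increments appears in Fyodorov and Sommers (2007) and Klimovsky (2012).

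Section 2 presents the Gaussian equivalence, Section 3 treats LMS, and Section 4 treats the choice of $\lambda$. Section 5 concludes. All proofs are in the supplementary materials that follow.

## 2 Selection by the Median Absolute Residual

### 2.1 Motivations and Assumptions

We observe i.i.d. pairs from $y_i=x_i^T\beta_0+\epsilon_i$, with $x_i\in\mathbb R^d$ independent of $\epsilon_i$. The dimension, $\beta_0$ and the law of $x_i$ may depend on $n$. The law of $\epsilon_i$ is fixed. The sample median is the order statistic of rank $\lceil n/2\rceil$. We assume that $\Sigma=\mathbb Exx^T$ is nonsingular and write $\|\Delta\|^2=\Delta^T\Sigma\Delta$. The following conditions hold throughout.

**A1.** $\mathbb E|x^T\Delta|^3\le C_0\|\Delta\|^3$ for all $\Delta$, and at least one of $x$ and $\epsilon$ is symmetric about zero.

**A2.** $|\epsilon|$ has a bounded density $g$ and median $m$. Near $m$, $g$ has a Lipschitz derivative, and $g(m)>0>g'(m)$. If $\tilde\epsilon$ is $\epsilon$ times an independent random sign, then $P(|\tilde\epsilon-z|\le m)<1/2$ for all $z\neq0$.

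The last condition is automatic when $g$ is nonincreasing. No moment of $\epsilon$ is required. Normal, Student and Cauchy errors are allowed. With symmetric covariates, so is the mixture $0.7N(0,1)+0.3\,\mathrm{Unif}(-10,50)$ studied by Qin et al. (2017). Put

$$
g_0=g(m),\qquad a=-g'(m)/2 .
$$

Informally, minimizing $M$ amounts to maximizing the fraction of residuals in $[-m,m]$. Moving from $\beta_0$ to $\beta_0+\Delta$ lowers the expected fraction by about $a\|\Delta\|^2$. It also carries about $ng_0\mathbb E|x^T\Delta|$ observations across the endpoints. The resulting noise has size $\sqrt{\|\Delta\|/n}$, as for Brownian motion.

Accordingly, let $W$ be the centered Gaussian field with

$$
W(0)=0,\qquad \mathbb E\{W(\Delta)-W(\Delta')\}^2=\mathbb E|x^T(\Delta-\Delta')| ,
$$

and define

$$
Y(\Delta)=\sqrt{g_0/n}\;W(\Delta)-a\|\Delta\|^2. \tag{2.1}
$$

### 2.2 Asymptotic Properties

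**Definition 1.** A set $T\subset\mathbb R^d$ has *complexity at most* $V\ge1$ if it is covered by at most $e^V$ linear subspaces of dimension at most $V$.

We may take $V=d$ for $\mathbb R^d$, $V=\max(1,\ln|T|)$ for a finite set, and $V$ of order $s\ln(ed/s)$ for the $s$-sparse vectors.

**Theorem 1 (Gaussian equivalence).** *Let $T=\Theta-\beta_0$ be a closed nonrandom set of complexity at most $V$. Suppose that $\rho=(V/n)^{1/3}\to0$ and that $T$ contains a point of norm at most $\rho$. Then, uniformly over Borel sets $A\subset T$,*

$$
P(\hat\beta-\beta_0\in A)\le P\Big(\sup_AY\ge\sup_TY-\rho^{11/5}\Big)+o(1).
$$

The natural scale of $Y$ is $\rho^2$, so the tolerance $\rho^{11/5}$ is polynomially smaller. Thus $\hat\beta-\beta_0$ can only fall where $Y$ is nearly maximal. Candidates computed from an independent sample are covered by conditioning.

## 3 Least Median Estimation in High Dimensions

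### 3.1 Exact Error and Asymptotic Normality

Call $x$ *elliptical* if $\Sigma^{-1/2}x$ is rotation invariant. Then $\mathbb E|x^T\Delta|=\mu\|\Delta\|$ for a number $\mu$, equal to $\sqrt{2/\pi}$ in the normal case. Define

$$
\Gamma=\frac{g_0\mu}{a^2}=\frac{4\mu\,g(m)}{g'(m)^2}.
$$

After whitening, $W=\sqrt\mu\,B$. Here $B$ is Lévy's Brownian motion, with $B(0)=0$ and $\mathbb E\{B(h)-B(h')\}^2=\|h-h'\|_2$. Its maximum on a sphere has an explicit limit.

**Lemma 1.** *As $d\to\infty$, $\;d^{-1/2}\,\mathbb E\sup_{\|h\|_2=1}B(h)\to(27/2)^{1/4}$.*

**Theorem 2 (Least median of squares).** *Let $\Theta=\mathbb R^d$, $d\to\infty$ and $d/n\to0$.*

*(a) The ratio $\|\hat\beta-\beta_0\|/(d/n)^{1/3}$ is bounded away from $0$ and $\infty$ in probability.*

*(b) Suppose $x$ is elliptical, and put*

$$
r_n=\Big(\frac{3\sqrt6}{32}\,\Gamma\,\frac dn\Big)^{1/3}.
$$

*Then*

$$
\frac{\|\hat\beta-\beta_0\|}{r_n}\xrightarrow{p}1,\qquad 
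\frac{M(\beta_0)-M(\hat\beta)}{r_n^2}\xrightarrow{p}\frac{3a}{g_0}.
$$

*(c) Suppose in addition that ties in (1.2), if any, are broken in a regression and affine equivariant way. Then for any nonzero $v=v_n\in\mathbb R^d$,*

$$
\frac{\sqrt d\;v^T(\hat\beta-\beta_0)}{r_n\,(v^T\Sigma^{-1}v)^{1/2}}\xrightarrow{d}N(0,1).
$$

For normal covariates and $N(0,\sigma^2)$ errors, $\Gamma\approx11.04\,\sigma^3$ and $r_n\approx1.36\,\sigma(d/n)^{1/3}$. With $\Sigma=I$, each coefficient is therefore asymptotically normal with standard deviation about $1.36\,\sigma d^{-1/6}n^{-1/3}$. The efficiency relative to least squares is about $0.54\,(d/n)^{1/3}$. The minimized median, often used as a preliminary scale, falls short of $M(\beta_0)$ by a fraction of about $2.79\,(d/n)^{2/3}$.

### 3.2 Best-Subset Selection

The constant changes when the candidates are sparse.

**Theorem 3.** *Let $x$ be elliptical with $\Sigma=I$, and let $\Theta=\{\beta:\|\beta\|_0\le s'\}$. Suppose $\|\beta_0\|_0=o(s')$, $s'=o(d)$ and $s'\ln(d/s')=o(n)$. Then*

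$$
\|\hat\beta-\beta_0\|\Big/\Big(\frac{\sqrt2}{16}\,\Gamma\,\frac{s'\ln(d/s')}{n}\Big)^{1/3}\xrightarrow{p}1 .
$$

Theorems 2 and 3 are exact statements about the estimator, not only upper bounds. In both, the error is of the order of the cube root of complexity over sample size.

## 4 Tuning Parameters

### 4.1 Choice of $\lambda$ by Median Cross-Validation

Split the sample into a fixed number $K\ge2$ of equal folds. Let $\Lambda$ be a nonrandom grid whose size is at most polynomial in $n$. For $\lambda\in\Lambda$, let $\hat\beta_k(\lambda)$ be any estimate computed without fold $k$. Put

$$
\Delta_k(\lambda)=\hat\beta_k(\lambda)-\beta_0,\qquad R(\lambda)^2=\frac1K\sum_k\|\Delta_k(\lambda)\|^2,\qquad R_*=\min_\Lambda R(\lambda).
$$

Let $\mathrm{CV}(\lambda)$ be the median of all $n$ out-of-fold absolute residuals, and let $\hat\lambda$ minimize it.

For the lower bound we need the grid to contain some over-regularized fits, whose errors are mostly bias.

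**A3.** There are a nonrandom subgrid $\Lambda'$, nonrandom vectors $\bar\Delta(\lambda)$ and a constant $C$ with two properties. First, with probability tending to one,

$$
\max_k\max_{\lambda\in\Lambda'}\|\Delta_k(\lambda)-\bar\Delta(\lambda)\|\le Cn^{-1/3}/\ln^2n .
$$

Second, for each fixed $u\in(0,1]$ and all large $n$, some $\lambda\in\Lambda'$ satisfies $u/C\le n^{1/3}\|\bar\Delta(\lambda)\|\le u$.

Nothing is assumed about the fits at the other grid points.

**Theorem 4 (The cube-root threshold).**

*(a) If $P(R_*\le b_n)\to1$ for a nonrandom sequence $b_n\to0$, then*

$$
R(\hat\lambda)\le R_*+O_p\{(\ln n/n)^{1/3}\}+o_p(b_n).
$$

*(b) Under A3, for every sequence $\omega_n\to\infty$,*

$$
P\Big\{R(\hat\lambda)\ge\frac{n^{-1/3}}{\omega_n\ln n}\Big\}\to1 .
$$

If $R_*$ is of order $b_n\gg(\ln n/n)^{1/3}$, then $R(\hat\lambda)/R_*\to1$. Under A3, on the other hand, $R(\hat\lambda)=n^{-1/3+o_p(1)}$ however small $R_*$ may be.

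### 4.2 The MTE-Lasso

Let $x\sim N(0,I_d)$ with $d\ge n$, and let $g$ be nonincreasing. Fix $t>0$ and $\sigma_R>0$. Suppose that $\beta_0$ has support $S$ of size $s\ge1$, that $s\ln d=o(n)$, and that $\sqrt s\min_{j\in S}|\beta_{0j}|$ is bounded away from zero.

Like Qin et al. (2017), we study local solutions: each fit minimizes its version of (1.1) over $\|\beta-\beta_0\|\le r_0$. The grid is geometric, has at most $n$ points, and has ratio tending to one. It runs from

$$
\lambda_0=C_1\sqrt{\ln(d)/n}\qquad\text{to}\qquad\lambda_1=c_1/\sqrt s .
$$

The constants $r_0$ and then $c_1$ are sufficiently small, and $C_1$ is sufficiently large. The final estimate $\hat\beta(\hat\lambda)$ is refitted on the whole sample.

**Theorem 5.** *In this setting, $\|\hat\beta(\lambda_0)-\beta_0\|=O_p(\sqrt{s\ln(d)/n})$. Moreover:*

*(a) $\|\hat\beta(\hat\lambda)-\beta_0\|=O_p\{\sqrt{s\ln(d)/n}+(\ln n/n)^{1/3}\}$.*

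*(b) If $s\ln d\le n^{1/3}/\ln^4n$, then A3 holds and*

$$
(n/\Gamma)^{1/3}\,\|\hat\beta(\hat\lambda)-\beta_0\|\xrightarrow{d}U=\arg\max_{u\ge0}\{B_1(u)-u^2\},
$$

*where $B_1$ is a standard Brownian motion. The limit $U$ is positive almost surely.*

Thus median cross-validation preserves the rate of Qin et al. (2017) when $s\ln d\ge n^{1/3}\ln^{2/3}n$. In the sparser regime of part (b) it loses that rate, even for normal errors and although $\lambda_0$ is on the grid. The limit does not depend on $t$, $s$, $d$ or $K$. Adding smaller values of $\lambda$ to the grid does not help the cross-validated fits, because Theorem 4(b) still applies.

The high-dimensional simulations of Qin et al. (2017) have $s\ln d\approx62$ and $n^{1/3}\approx6$. They lie on the favorable side of the threshold.

### 4.3 Choice of $\lambda$ by the Tangent Likelihood

The median counts residuals at one level, whereas the tangent loss averages the counts over all levels:

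$$
Q(z)-Q(0)=\int_0^\infty Q'(u)\,\mathbb 1\{|z|>u\}\,du. \tag{4.1}
$$

This removes the Brownian roughness and keeps the loss bounded. Let $\check\lambda$ minimize the average of $Q$ over the out-of-fold residuals, with the same fixed $t$ and $\sigma_R$ for all $\lambda$.

**Theorem 6.** *In the setting of Section 4.1, suppose that $g$ is nonincreasing and $R_*=o_p(1)$. Then*

$$
R(\check\lambda)\le\{1+o_p(1)\}R_*+O_p\big(\sqrt{\ln(2|\Lambda|)/n}\big).
$$

*In the setting of Section 4.2, $\|\hat\beta(\check\lambda)-\beta_0\|=O_p(\sqrt{s\ln(d)/n})$ at every sparsity level.*

The proof is the usual Bernstein argument for cross-validation. Its role here is to show that the loss in Theorem 5(b) is caused by the criterion alone.

## 5 Conclusion

Over candidate sets of any complexity $o(n)$, the median absolute residual behaves as a Brownian field with quadratic drift. Along a regularization path this gives a Chernoff-type limit and an $n^{-1/3}$ barrier for cross-validation. Over the full parameter space it gives a spin glass, and hence the exact error and asymptotic normality of LMS.

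The exact constants require elliptical covariates, and we have not included a fitted intercept. Leave-one-out validation and the regime where $d$ is proportional to $n$ remain open.

## Supplementary Materials

Constants $c,C>0$ may change from line to line. They depend only on the error law, $C_0$, $K$ and the fixed constants in the statement being proved. We write $\ell=\ln(1/\rho)$ and $\tau=\rho^{11/5}$. Note that $\rho^{9/4}\ell=o(\tau)$. We use the standard inequalities of Borell, Dudley and Sudakov–Fernique, and the contraction principle (Ledoux and Talagrand, 1991).

### S.1 Population expansions

By A1, replacing $\epsilon$ by $\tilde\epsilon$ does not change the joint law of the absolute residuals. Let $G$ be the distribution function of $|\epsilon|$, and put $p(z,u)=P(|\tilde\epsilon-z|\le u)$. For $|z|\le u$ we have $p(z,u)=\{G(u+z)+G(u-z)\}/2$. Hence, for $u$ near $m$,

$$
p(z,u)=G(u)-\{a+O(|u-m|)\}z^2+O(|z|^3).
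$$

This is Taylor's formula for small $z$ and is trivial for other $z$. For $u$ close enough to $m$ we also have

$$
p(z,u)\le G(u)-c\min(z^2,1). \tag{S.1}
$$

For small $z$ this follows from the expansion. For other $z$ it follows from A2, because $p$ is Lipschitz and vanishes as $|z|\to\infty$.

By Hölder's inequality, A1 gives $\mathbb E|x^T\Delta|\ge\|\Delta\|/C_0$ and $P(|x^T\Delta|\ge\|\Delta\|/2)\ge c$. Define $J(\Delta,u)=\mathbb 1\{|\epsilon-x^T\Delta|\le u\}$ and $D(\Delta,u)=\mathbb EJ(\Delta,u)$. For $u$ near $m$,

$$
D(\Delta,u)=\tfrac12+g_0(u-m)-a\|\Delta\|^2+O\big(|u-m|^2+|u-m|\|\Delta\|^2+\|\Delta\|^3\big), \tag{S.2}
$$

$$
D(\Delta,u)\le D(0,u)-c\min(\|\Delta\|^2,1). \tag{S.3}
$$

Given $x$, two indicators differ when $\tilde\epsilon$ lies in the symmetric difference of two intervals. The density of $\tilde\epsilon$ is bounded, is Lipschitz near $\pm m$, and equals $g_0/2$ there. Therefore

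$$
\mathbb E|J(\Delta,u)-J(\Delta',u')|\le C(\|\Delta-\Delta'\|+|u-u'|), \tag{S.4}
$$

$$
\mathbb E|J(\Delta,m)-J(\Delta',m)|=g_0\mathbb E|x^T(\Delta-\Delta')|+O(\|\Delta\|^2+\|\Delta'\|^2). \tag{S.5}
$$

### S.2 A uniform representation of the median

We treat $K\ge1$ folds at once. Let $T_k$ be a set of complexity at most $V$ that contains $0$ and is independent of fold $k$. A tuple $\mathbf\Delta=(\Delta_1,\dots,\Delta_K)\in\prod_kT_k$ assigns the residual $\epsilon_i-x_i^T\Delta_k$ to each $i$ in fold $k$. A single vector is identified with the constant tuple.

In the proofs, $M(\mathbf\Delta)$ is the median of these $n$ absolute residuals, and $D_n(\mathbf\Delta,u)$ is their empirical distribution function. Put

$$
R(\mathbf\Delta)^2=\frac1K\sum_k\|\Delta_k\|^2,\qquad \nu(\mathbf\Delta,u)=D_n(\mathbf\Delta,u)-\frac1K\sum_kD(\Delta_k,u),
$$

$$
Z(\mathbf\Delta)=\nu(\mathbf\Delta,m)-\nu(0,m),\qquad X(\mathbf\Delta)=Z(\mathbf\Delta)-aR(\mathbf\Delta)^2 .
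$$

**Lemma 2.** *Let $\rho=(V/n)^{1/3}\to0$. With probability tending to one, the following hold for all tuples.*

*(a) $|Z(\mathbf\Delta)-Z(\mathbf\Delta')|\le C\{(\rho^3\ell\delta)^{1/2}+\rho^3\ell\}$, where $\delta=\max_k\|\Delta_k-\Delta_k'\|$.*

*(b) If $R(\mathbf\Delta)\le3\rho\ell$, then $g_0\{M(0)-M(\mathbf\Delta)\}=X(\mathbf\Delta)+O(\rho^{9/4}\ell)$.*

*(c) If $R(\mathbf\Delta^*)\le\rho$ and $R(\mathbf\Delta)>\rho\ell$, then $M(\mathbf\Delta)>M(\mathbf\Delta^*)$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathcal S$, it states that with probability at least $1-\alpha$, every set $E$ in the class satisfies

$$
|P_nE-PE|\le C(\sqrt{\eta\,PE}+\eta),\qquad \eta=\{\ln\mathcal S(2n)+\ln(8/\alpha)\}/n .
$$

Apply it within fold $k$, conditionally on $T_k$, to the sets $\{|\epsilon-x^T\Delta|\le u\}$ and their pairwise differences. For $\Delta$ in one subspace, each such set is an intersection of two halfspaces in at most $V+1$ variables. Sauer's lemma and a union over subspaces give $\ln\mathcal S(2n)\le CV\ln(n/V)=3CV\ell$.

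Take $\alpha=\rho$, so that $\eta\le C\rho^3\ell$. By (S.4), with probability tending to one, $|\nu|\le C(\rho^3\ell)^{1/2}$ everywhere and

$$
|\nu(\mathbf\Delta,u)-\nu(\mathbf\Delta',u')|\le C\big[\{\rho^3\ell\min(1,\delta+|u-u'|)\}^{1/2}+\rho^3\ell\big]. \tag{S.6}
$$

This proves (a).

Let $R=R(\mathbf\Delta)\le3\rho\ell$. By (S.2) and the bound on $|\nu|$, the function $D_n(\mathbf\Delta,\cdot)$ is below $1/2$ at $m-\rho^{3/2}\ell$ and above $1/2$ at $m+\rho^{3/2}\ell$. Hence $|M(\mathbf\Delta)-m|\le\rho^{3/2}\ell$. For $|u-m|\le2\rho^{3/2}\ell$, (S.2) and (S.6) give

$$
D_n(\mathbf\Delta,u)=\tfrac12+g_0(u-m)-aR^2+\nu(\mathbf\Delta,m)+O(\rho^{9/4}\ell). \tag{S.7}
$$

The left side is at least $1/2$ at $u=M(\mathbf\Delta)$ and is less than $1/2$ for smaller $u$. Thus

$$
g_0\{M(\mathbf\Delta)-m\}=aR^2-\nu(\mathbf\Delta,m)+O(\rho^{9/4}\ell).
$$

Subtracting this from the same identity at $0$ proves (b).

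For (c), put $u^*=M(\mathbf\Delta^*)$. The last identity, (S.7) at $0$, and (a) give

$$
D_n(0,u^*)=\tfrac12-X(\mathbf\Delta^*)+O(\rho^{9/4}\ell)\le\tfrac12+C\rho^2\sqrt\ell .
$$

Let $r=\min\{R(\mathbf\Delta),1\}\ge\rho\ell$. By (S.3) and (S.6),

$$
D_n(\mathbf\Delta,u^*)\le\tfrac12+C\rho^2\sqrt\ell-cr^2+C(\rho^3\ell r)^{1/2}<\tfrac12
$$

for small $\rho$. Hence $M(\mathbf\Delta)>u^*$. ∎

### S.3 Gaussian comparison and proof of Theorem 1

Let $T$ be as in Theorem 1. Its intersection with the ball of radius $r$ has a $\delta$-net of size at most $e^V(Cr/\delta)^V$. The canonical metric of $W$ is at most $\|\Delta-\Delta'\|^{1/2}$. Dudley's inequality therefore gives, for $0<\delta\le r$,

$$
\mathbb E\sup|W(\Delta)-W(\Delta')|\le C\{V\delta\ln(er/\delta)\}^{1/2}. \tag{S.8}
$$

The supremum is over points of $T\cup\{0\}$ with norm at most $r$ and distance at most $\delta$.

Take $\delta=r$ and apply Markov's inequality on dyadic shells. For $b\ge1$ this yields

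$$
P\big\{Y(\Delta)>-a\|\Delta\|^2/2\text{ for some }\Delta\in T\text{ with }\|\Delta\|>b\rho\big\}\le Cb^{-3/2}. \tag{S.9}
$$

Put $T_0=\{\Delta\in T:\|\Delta\|\le2\rho\ell\}$. At a point of norm at most $\rho$ we have $Y=O_p(\rho^2)$. Hence $\sup_TY=\sup_{T_0}Y$ with probability tending to one.

**Lemma 3.** *Uniformly over nonempty sets $A_1,A_2\subset T_0\cup\{0\}$ and real $\theta$,*

$$
P\Big(\sup_{A_1}X-\sup_{A_2}X\ge\theta\Big)\le P\Big(\sup_{A_1}Y-\sup_{A_2}Y\ge\theta-\tau/2\Big)+o(1).
$$

*Proof.* Choose $\rho^{3/2}$-nets $\mathcal N_j\subset A_j$ with $\ln|\mathcal N_j|\le CV\ell$. By Lemma 2(a) and (S.8), replacing $A_j$ by $\mathcal N_j$ changes each supremum by $o_p(\tau)$.

Put $\gamma=n\rho^{3/4}$. For a real function $z$ on the nets, define

$$
F_j(z)=\gamma^{-1}\ln\sum_{\Delta\in\mathcal N_j}\exp\big[\gamma\{z(\Delta)-a\|\Delta\|^2\}\big].
$$

This differs from the corresponding maximum by at most $CV\ell/\gamma=C\rho^{9/4}\ell=o(\tau)$.

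Choose a smooth function $\psi$ with values in $[0,1]$ that equals $1$ above $\theta-\tau/8$ and $0$ below $\theta-\tau/4$, with $|\psi^{(j)}|\le C\tau^{-j}$ for $j\le3$. Let $H=\psi(F_1-F_2)$. It suffices to prove

$$
\mathbb EH(Z)-\mathbb EH(\sqrt{g_0/n}\,W)\to0. \tag{S.10}
$$

Write $\langle\cdot\rangle_{j,z}$ for the average over $\mathcal N_j$ with weights proportional to the summands in $F_j(z)$. The $r$th derivative of $F_j$ in a direction $w$ is $\gamma^{r-1}$ times the $r$th cumulant of $w$ under these weights. Since $\gamma\tau=V\rho^{-1/20}\ge1$, the chain rule and Hölder's inequality give

$$
\sum_{\Delta,\Delta'}|\partial_\Delta\partial_{\Delta'}H|\le\frac{C\gamma}{\tau},\qquad |H'''(z)[w,w,w]|\le\frac{C\gamma^2}{\tau}\sum_{j=1}^2\langle|w|^3\rangle_{j,z}. \tag{S.11}
$$

Now $Z=n^{-1}\sum_ie_i$, where $e_i(\Delta)$ is the centered version of $J(\Delta,m)-J(0,m)$ for observation $i$. Also $\sqrt{g_0/n}\,W$ has the law of $n^{-1}\sum_i\zeta_i$, where the $\zeta_i$ are independent copies of $\sqrt{g_0}\,W$.

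We replace $e_i$ by $\zeta_i$ one index at a time. At each step we expand $H$ to third order about the sum $z$ of the other terms.

*First order.* These terms have mean zero.

*Second order.* By (S.2), (S.5) and polarization, the covariances of $e_i$ and $\zeta_i$ differ by at most $C\rho^2\ell^2$ on the nets. By (S.11), the contribution is at most $C\gamma\rho^2\ell^2/(\tau n^2)$.

*Third order.* Moving from $z$ toward $z+w/n$ tilts the weights by $e^{\vartheta w}$, where $0\le\vartheta\le\gamma/n\le1$.

For $w=e_i$ we have $|w|\le2$, so each normalized weight changes by a bounded factor. Also $\mathbb E|e_i(\Delta)|^3\le C\rho\ell$ by (S.4).

For $w=\zeta_i$, Jensen's inequality bounds the tilted average of $|w|^3$ by

$$
\big\langle|w|^3e^{\vartheta(w-\langle w\rangle_{j,z})}\big\rangle_{j,z}.
$$

Given $z$, the variables $w(\Delta)$ and $w(\Delta)-\langle w\rangle_{j,z}$ are centered normal with variance at most $C\rho\ell$. By Cauchy–Schwarz, the displayed average has mean at most $C(\rho\ell)^{3/2}$.

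In both cases the remainder is at most $C\gamma^2\rho\ell/(\tau n^3)$.

Summing over $i$ bounds the difference in (S.10) by

$$
C\Big(\frac{\gamma\rho^2\ell^2}{n\tau}+\frac{\gamma^2\rho\ell}{n^2\tau}\Big)=C(\rho^{11/20}\ell^2+\rho^{3/10}\ell)\to0. \qquad∎
$$

*Proof of Theorem 1.* Apply Lemma 2 with $K=1$. With probability tending to one, a minimizer exists and $\hat\beta-\beta_0\in T_0$. If also $\hat\beta-\beta_0\in A$, then Lemma 2(b) gives

$$
\sup_{A\cap T_0}X-\sup_{T_0}X\ge-\tau/2 .
$$

Apply Lemma 3 with $\theta=-\tau/2$, and use $\sup_TY=\sup_{T_0}Y$. ∎

### S.4 Proof of Lemma 1

We use the following result of Chen and Sen (2017, Theorem 1); see also Jagannath and Tobasco (2017). Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $H_d$ be a centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\xi(h^Th')$. Then

$$
\frac{\mathbb E\sup H_d}{\sqrt d}\to\inf_\varphi\mathcal P_\xi(\varphi),\qquad
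\mathcal P_\xi(\varphi)=\frac12\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)dq\Big\}. \tag{S.12}
$$

The infimum is over positive, continuous, nonincreasing, concave functions on $[0,1]$. In those papers the linear part of $\xi$ is a deterministic external field of strength $\sqrt{\xi'(0)}$. The two forms agree by rotation invariance and the law of large numbers.

On the unit sphere, $B$ has covariance $1-2^{-1/2}+\xi(h^Th')$, where

$$
\xi(q)=2^{-1/2}\big(1-\sqrt{1-q}\big). \tag{S.13}
$$

The constant term corresponds to adding one centered normal variable, which does not affect the expected supremum.

The power series of $\xi$ has positive coefficients. Let $\xi_N$ be its truncation at degree $N$. The field with covariance $\xi-\xi_N$ has increments dominated by those of $B$, and variance $\sigma_N^2\to0$. By Dudley's inequality its expected absolute supremum is at most $C\sigma_N\{d\ln(e/\sigma_N)\}^{1/2}$. It therefore suffices to compute $\lim_N\inf\mathcal P_{\xi_N}$.

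We have $\xi'(q)=2^{-3/2}(1-q)^{-1/2}$ and $\xi''(q)=2^{-5/2}(1-q)^{-3/2}$. The ratio $\xi'(q)/q$ is smallest at $q_0=2/3$, where it equals $\xi''(q_0)$. Put

$$
\kappa=q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''}\,dq=2^{-5/4}\big(\tfrac23\,3^{3/4}+4\cdot3^{-1/4}\big)=(27/2)^{1/4}.
$$

*Upper bound.* Let $\varphi_*(q)=\xi''\{\max(q,q_0)\}^{-1/2}$. This is the form of the optimizer in the full replica symmetry breaking case of Chen and Sen (2017). It is constant up to $q_0$ and proportional to $(1-q)^{3/4}$ afterwards, so it is nonincreasing and concave. Substitution gives $\mathcal P_\xi(\varphi_*)=\kappa$. Testing with $\varphi_*+\delta$ and letting $\delta\downarrow0$ shows that

$$
\inf\mathcal P_{\xi_N}\le\mathcal P_{\xi_N}(\varphi_*)\le\kappa .
$$

*Lower bound.* Let $w_N^2=\min_{0<q\le q_0}\xi_N'(q)/q$. On $[0,q_0]$ use $1/\varphi\ge2w_N-w_N^2\varphi$. On $[q_0,1]$ use $\xi_N''\varphi+1/\varphi\ge2\sqrt{\xi_N''}$. The terms left over are

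$$
\xi_N'(0)\varphi(0)+\int_0^{q_0}(\xi_N''-w_N^2)\varphi\,dq
=\{\xi_N'(q_0)-w_N^2q_0\}\varphi(q_0)-\int_0^{q_0}\{\xi_N'(q)-w_N^2q\}\,d\varphi(q).
$$

They are nonnegative because $\varphi$ is nonincreasing. Hence

$$
\inf\mathcal P_{\xi_N}\ge q_0w_N+\int_{q_0}^1\sqrt{\xi_N''}\,dq .
$$

The right side tends to $\kappa$, by uniform convergence of $\xi_N'$ on $[0,q_0]$ and monotone convergence of the integral. ∎

### S.5 Proofs of Theorems 2 and 3

For Theorem 2, put $V_0=d$ and $\kappa=(27/2)^{1/4}$. For Theorem 3, put $V_0=s'\ln(d/s')$ and $\kappa=2^{1/4}$. In both cases $0\in T$, and $T$ has complexity at most $2V_0$ for large $n$.

In Theorem 3, with $s=\|\beta_0\|_0$, the set $T$ lies between the cones of $(s'-s)$-sparse and $(s'+s)$-sparse vectors. We first show that the expected supremum of $B$ over the unit vectors of either cone is $\{\kappa+o(1)\}\sqrt{V_0}$.

For the upper bound, remove the constant term as in (S.13), which leaves variance $2^{-1/2}$. On each of the $\exp[\{1+o(1)\}V_0]$ coordinate subspaces, the expected supremum is at most $C\sqrt{s'}=o(\sqrt{V_0})$. Borell's inequality and the maximal inequality for sub-Gaussian variables then give the bound $\{1+o(1)\}(2\cdot2^{-1/2}V_0)^{1/2}$.

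For the lower bound, restrict to unit vectors with nonnegative entries. They satisfy $\|h-h'\|_2\ge2^{-1/2}\|h-h'\|_2^2$. By Sudakov–Fernique we may replace $B(h)$ by $2^{-1/4}w^Th$, with $w\sim N(0,I_d)$. Using the $s'-s$ largest coordinates of $w$ gives $\{1+o(1)\}2^{-1/4}\sqrt{2V_0}$. The two bounds agree.

Now let $x$ be elliptical. Since $1/C_0\le\mu\le1$, we may assume along a subsequence that $\mu$ converges. Put $\rho_0=(V_0/n)^{1/3}$. As processes in $h$,

$$
\rho_0^{-2}Y(\rho_0h)\overset{d}{=}\sqrt{g_0/V_0}\;W(h)-a\|h\|^2 .
$$

Let $y_n(r)$ be the supremum of the right side over $h\in T/\rho_0$ with $\|h\|=r$. By Lemma 1 or the preceding calculation, together with scaling and Borell's inequality,

$$
y_n(r)\xrightarrow{p}y(r)=\kappa\sqrt{g_0\mu r}-ar^2 .
$$

The convergence is uniform on bounded intervals. Indeed, (S.8) makes the suprema over the spheres of each cone asymptotically equicontinuous in $r$, and $T$ is squeezed between the cones. Large $r$ are excluded by (S.9).

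The function $y$ has the unique maximizer $r_*=(\kappa^2\Gamma/16)^{1/3}$, with $y(r_*)=3ar_*^2>0$. Apply Theorem 1 with $A=\{\Delta\in T:|\,\|\Delta\|/\rho_0-r_*|>\eta\}$. This gives $\|\hat\beta-\beta_0\|/\rho_0\to r_*$ in probability. It proves Theorem 3 and the first claim of Theorem 2(b).

Next apply Lemma 3 to the pairs $(T_0,\{0\})$ and $(\{0\},T_0)$. We obtain $\rho_0^{-2}\sup_{T_0}X\to3ar_*^2$ in probability. Lemma 2(b) then gives the second claim of Theorem 2(b).

For Theorem 2(a), the bound $\mathbb E|x^Th|\ge\|h\|/C_0$ and Sudakov–Fernique give $\mathbb E\sup_{\|h\|=r}W(h)\ge c\sqrt{rd}$. Hence $\sup_ry_n(r)\ge c$ with probability tending to one. By (S.8) and Borell's inequality, $\sup_{r\le\delta}y_n(r)\le C\sqrt\delta+o_p(1)$. Together with (S.9), Theorem 1 excludes both small and large radii.

For Theorem 2(c), equivariance makes $\Sigma^{1/2}(\hat\beta-\beta_0)$ rotation invariant. Its direction is thus uniform on the sphere. A coordinate of a uniform unit vector, multiplied by $\sqrt d$, converges to $N(0,1)$. Part (b) and Slutsky's lemma complete the proof. ∎

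### S.6 Proof of Theorem 4

Write $\mathbf\Delta(\lambda)$ for the tuple of fold errors. Let $T_k$ consist of $0$, the vectors $\Delta_k(\lambda)$, and the vectors $\bar\Delta(\lambda)$ when they are defined. This set is independent of fold $k$ and has complexity $O(\ln n)$. Put $\rho_1=(\ln n/n)^{1/3}$.

Apply Bernstein's inequality within each fold, conditionally on the other folds, using (S.4). Then take a union bound over folds and grid points. With probability tending to one, for all $\lambda$ and for $\Delta'\in\{0,\bar\Delta(\lambda)\}$,

$$
|Z(\mathbf\Delta(\lambda))-Z(\Delta')|\le C\Big\{\big(\rho_1^3\max_k\|\Delta_k(\lambda)-\Delta'\|\big)^{1/2}+\rho_1^3\Big\}. \tag{S.14}
$$

*(a)* Use Lemma 2 with $\rho=\max(b_n,C\rho_1)$. Part (c) gives $\hat R=R(\hat\lambda)\le\rho\ell$. Part (b) and (S.14) then give

$$
a\hat R(\hat R-R_*)\le a(\hat R^2-R_*^2)\le C(\rho_1^3\hat R)^{1/2}+o(\rho^2).
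$$

If the first term on the right is the larger, then $\hat R-R_*\le C\rho_1$. Otherwise $\hat R-R_*=o(\rho)$. This proves (a).

*(b)* Take $\rho=C\rho_1$, so that $\tau=o(n^{-2/3})$. By Lemma 2(b), (S.14) and A3, uniformly over $\lambda\in\Lambda'$ with $\|\bar\Delta(\lambda)\|\le2\rho\ell$,

$$
g_0\{M(0)-\mathrm{CV}(\lambda)\}=X(\bar\Delta(\lambda))+o_p(n^{-2/3}). \tag{S.15}
$$

Here the change in the drift is $O(\rho\ell\,n^{-1/3}/\ln^2n)=o(n^{-2/3})$.

Fix $\alpha>0$, and choose $N$ with $\Phi(1)^N<\alpha$, where $\Phi$ is the normal distribution function. For a small fixed $u$, A3 supplies points $h_j=n^{1/3}\bar\Delta(\lambda^{(j)})$ with $u^j/C\le\|h_j\|\le u^j$, for $j=1,\dots,N$.

For $i<j$, the covariance of $W(h_i)$ and $W(h_j)$ lies between $0$ and $\mathbb E|x^Th_j|$. Their correlation is therefore at most $C\sqrt u$. If $u$ is small enough, then with probability at least $1-2\alpha$ some $W(h_j)$ exceeds its standard deviation. On that event,

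$$
\sqrt{g_0}\,W(h_j)-a\|h_j\|^2\ge cu^{j/2}-au^{2j}\ge3\eta
$$

for a constant $\eta>0$ that depends only on $u$ and $N$.

By scaling, and by Lemma 3 with $A_1=\{0\}$, we obtain $\max_jX(\bar\Delta(\lambda^{(j)}))\ge2\eta n^{-2/3}$ with probability at least $1-2\alpha-o(1)$. By (S.15), with the same probability bound,

$$
g_0\{M(0)-\mathrm{CV}(\hat\lambda)\}\ge\eta n^{-2/3}.
$$

On the other hand, consider any $\lambda$ with $R(\lambda)\le n^{-1/3}/(\omega_n\ln n)$. Lemma 2(b) and (S.14) give, uniformly over such $\lambda$,

$$
g_0\{M(0)-\mathrm{CV}(\lambda)\}\le C\omega_n^{-1/2}n^{-2/3}+o(n^{-2/3}).
$$

So none of them is selected. Since $\alpha$ is arbitrary, (b) follows. ∎

### S.7 Proofs of Theorems 5 and 6

*The population loss.* The function $Q$ is even and bounded. Its derivative $Q'(z)=z\sigma_R^{-2}\min\{1,f(z)/t\}$ is bounded, Lipschitz, and positive for $z>0$. Put $\bar Q(z)=\mathbb EQ(\tilde\epsilon-z)$. Since $\tilde\epsilon$ has a density, $\bar Q$ has a bounded continuous second derivative.

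As $g$ is nonincreasing, $p(z,u)\le p(0,u)$ for all $z$ and $u$. Hence (4.1) and (S.1) give

$$
\bar Q(z)-\bar Q(0)=\int_0^\infty Q'(u)\{p(0,u)-p(z,u)\}\,du\ge c\min(z^2,1).
$$

In particular $\chi=\bar Q''(0)>0$. By A1, the function $L(\Delta)=\mathbb E\bar Q(x^T\Delta)-\bar Q(0)$ satisfies

$$
L(\Delta)\ge c\min(\|\Delta\|^2,1),\qquad L(\Delta)=\{\chi/2+o(1)\}\|\Delta\|^2\ \text{ as }\|\Delta\|\to0, \tag{S.16}
$$

uniformly in the dimension.

*First claim of Theorem 6.* The variable $Q(\epsilon-x^T\Delta)-Q(\epsilon)$ is bounded, and its variance is at most $C\min(\|\Delta\|^2,1)\le CL(\Delta)$. Put $\mathcal L(\lambda)=K^{-1}\sum_kL(\Delta_k(\lambda))$ and $v_n=\ln(2|\Lambda|)/n$.

Apply Bernstein's inequality within each fold. Uniformly in $\lambda$, the validation criterion equals

$$
\frac1n\sum_iQ(\epsilon_i)+\mathcal L(\lambda)+O_p(1)\big\{\sqrt{v_n\mathcal L(\lambda)}+v_n\big\}.
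$$

It follows that $\mathcal L(\check\lambda)^{1/2}\le\min_\lambda\mathcal L(\lambda)^{1/2}+O_p(\sqrt{v_n})$. The claim now follows from (S.16).

*The path of the MTE-Lasso.* For $x\sim N(0,I_d)$ we have $L(\Delta)=l(\|\Delta\|)$, where $l$ does not depend on $d$. It is twice continuously differentiable, with $l'(0)=0$ and $l''(0)=\chi$.

Choose $r_0$ so that $\chi/2\le l''\le2\chi$ on $[0,r_0]$. The Hessian of $L$ has eigenvalues $l''(r)$ and $l'(r)/r$, where $r=\|\Delta\|$. So $L$ is $\chi/2$-strongly convex on the ball of radius $r_0$.

For $\lambda\le\lambda_1$, define $r(\lambda)$ and $\bar\Delta(\lambda)$ by

$$
l'(r(\lambda))=\lambda\sqrt s,\qquad \bar\Delta(\lambda)=-r(\lambda)\operatorname{sgn}(\beta_0)/\sqrt s .
$$

Then $r(\lambda)$ is a bi-Lipschitz function of $\lambda\sqrt s$. For small $c_1$ we have $r(\lambda)\le r_0$, and $\beta_0+\bar\Delta(\lambda)$ has the same signs as $\beta_0$. Moreover, $\nabla L(\bar\Delta(\lambda))=-\lambda\operatorname{sgn}(\beta_0)$. Thus any feasible move $h$ from $\beta_0+\bar\Delta(\lambda)$ increases the penalized population loss by at least

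$$
\tfrac\chi4\|h\|^2+\lambda\|h_{S^c}\|_1 . \tag{S.17}
$$

Let $E_\lambda(h)$ be the empirical increment of the unpenalized loss under this move, minus its mean. The loss is Lipschitz, and a Rademacher sum of the $x_i$ is normal. Symmetrization and contraction, applied to exponential moments, give for $u,w>0$

$$
P\Big\{\sup_{\|h\|_1\le u}|E_\lambda(h)|>Cu\sqrt{(\ln d+w)/n}\Big\}\le2e^{-w}.
$$

Take $w=3\ln d$. Use a union bound over the grid, over the $K$ training samples and the full sample, and over the dyadic values of $u$ from $1/n$ to $4r_0\sqrt d$. For large $C_1$, with probability tending to one,

$$
|E_\lambda(h)|\le\lambda_0\max(\|h\|_1,1/n)
$$

for all these samples, all $\lambda\in\Lambda$ and all feasible $h$.

Let $h$ be the move to the empirical minimizer. Either $\|h\|_1\le1/n$, or (S.17) and $\lambda\ge\lambda_0$ give $\chi\|h\|^2/4\le\lambda_0\|h_S\|_1\le\lambda_0\sqrt s\,\|h\|$. Hence every fold fit and the full fit satisfy

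$$
\max_{\lambda\in\Lambda}\|\hat\beta(\lambda)-\beta_0-\bar\Delta(\lambda)\|\le C\sqrt{s\ln(d)/n}. \tag{S.18}
$$

Since $r(\lambda_0)\le C\sqrt{s\ln(d)/n}$, this proves the first assertion of Theorem 5 and bounds $R_*$ by the same rate. It also shows that the full fit and the fold fits differ by at most $C\sqrt{s\ln(d)/n}$. Theorem 5(a) now follows from Theorem 4(a). The second claim of Theorem 6 follows from its first claim.

*Theorem 5(b).* Suppose $s\ln d\le n^{1/3}/\ln^4n$. Put $c_n=(\Gamma/n)^{1/3}$ and $u(\lambda)=r(\lambda)/c_n$. The smallest value of $u(\lambda)$ tends to $0$, the largest tends to $\infty$, and consecutive ratios tend to $1$. Together with (S.18), this gives A3 with $\Lambda'=\Lambda$.

Take $\rho=C(\ln n/n)^{1/3}$. By Lemma 2(c) and (S.15), with probability tending to one, $\bar\Delta(\hat\lambda)$ lies in

$$
T_0=\{\bar\Delta(\lambda):\|\bar\Delta(\lambda)\|\le2\rho\ell\},
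$$

and it maximizes $X$ over $T_0$ up to $o_p(n^{-2/3})$. All points $\bar\Delta(\lambda)$ lie on one ray. As processes in $\lambda$,

$$
Y(\bar\Delta(\lambda))\overset d=ac_n^2\{B_1(u(\lambda))-u(\lambda)^2\}.
$$

The values $u(\lambda)$ arising from $T_0$ become dense in every bounded interval. For a closed set $F\subset[0,\infty)$ and $\eta>0$, Lemma 3 therefore gives

$$
\limsup_nP\{u(\hat\lambda)\in F\}\le P\Big[\sup_{u\in F}\{B_1(u)-u^2\}\ge\sup_{u\ge0}\{B_1(u)-u^2\}-\eta\Big].
$$

The process $B_1(u)-u^2$ is continuous and tends to $-\infty$. Its maximizer $U$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6), and is positive by the law of the iterated logarithm.

As $\eta\downarrow0$, the right side tends to $P(U\in F)$. Hence $u(\hat\lambda)\to U$ in distribution. Finally, (S.18) gives $\|\hat\beta(\hat\lambda)-\beta_0\|=c_nu(\hat\lambda)+o_p(n^{-1/3})$. ∎
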